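# Quasi-Polynomial-Time Estimation of Overlapping Nonparametric Mixture Models from Paired Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of nonparametric, overlapping components can be estimated consistently from groups of observations that share a component. The estimator known to achieve this solves a nonconvex problem and smooths in the ambient space, so it has no efficiency guarantee when the dimension or the number of components is large. This work gives such a guarantee under the assumption that makes the labeled problem a kernel logistic regression: the log-ratios of the components are closely approximated in a known reproducing kernel Hilbert space. The marginal distribution is arbitrary, and nothing is assumed about separation, rank, mixing weights or initialization. From unlabeled pairs, a layered spectral estimator recovers the vector of posterior probabilities up to a linear map. For $M$ components from an exponential family with unknown base measure and parameter norm $B$, accuracy $\epsilon$ takes $\exp(O(\log^4(MB/\epsilon)))$ time and samples. Under quantitative forms of the usual identifiability conditions, the posterior itself is recovered. Without identifiability, we obtain density estimation for mixtures of Bayesian networks. Expansions in a fixed kernel need exponentially many pairs on the same problem.

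## 1 Introduction

A finite mixture model is a density of the form

$$p=\sum_{m=1}^M w_m p_m, \tag{1}$$

where $w$ is a probability vector and the $p_m$ are densities. If the components are unrestricted, independent draws from $p$ say almost nothing about them. The situation changes when observations arrive in groups drawn from a common, unrecorded component. Every mixture is then identifiable once the groups are large enough, and pairs or triples often suffice [2]. Ritchie, Vandermeulen and Scott [1] showed that a weighted kernel density estimator is consistent whenever the mixture is identifiable and its components are square integrable, however much they overlap.

Their result leaves open whether this can be done with feasible resources. The estimator is the global minimizer of a nonconvex objective, and it estimates densities in the ambient space. With labels, neither difficulty need arise. Logistic regression finds the posterior probabilities $\pi_m=w_mp_m/p$ by convex optimization, under a model for the log-ratios $\log(p_m/p_j)$ and no model for $p$. We ask whether a second observation from the same component can replace the label in this sense.

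We show that it can, at quasi-polynomial cost. Suppose the log-ratios are bounded by $\Lambda$ and are closely approximated by functions of norm at most $B$ in a reproducing kernel Hilbert space, where $M\le\Lambda\le B$. We compute a map $F$ into $\mathbb R^M$ such that a linear function of $F$ equals $\pi$ up to error $1/\Lambda$. The time and the number of pairs are

$$B^{O(\log^3\Lambda)}.$$

Apart from its effect on $B$ and $\Lambda$, the dimension enters only through kernel evaluations. The result covers exponential families with an arbitrary unknown base measure, Ising models at any temperature, and graphical models with Hölder continuous potentials.

The main obstacle is that pairs reveal labeled statistics only up to an unknown rotation of $\mathbb R^M$. An algorithm that does not know the coordinate axes cannot apply a softmax, or even keep its estimates nonnegative. Our estimator does not look for the axes. It repeats a spectral step, each time with a kernel that also sees the current estimate. We prove that every approximate fixed point of this iteration is correct. The proof uses a polynomial in three variables that detects errors two components at a time.

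We then give two applications. Under quantitative identifiability conditions the axes can be found afterwards, which turns grouped data into labeled data for any supervised algorithm. Without identifiability, the learned map still yields density estimates for mixtures of Bayesian networks with different unknown graphs.

We do not reach polynomial time, and our constants are far too large for practical use.

## 2 Background and Previous Work

Identifiability from grouped observations is studied in [2, 3]. On finite alphabets, groups of size $2M-1$ allow recovery of any mixture from a number of samples exponential in $M$ [4, 5]. Spectral methods [6, 7] use three observations per group and start from features whose component means are well conditioned. In our setting, finding such features is the problem.

Mixtures with log-linear density ratios and an unrestricted base measure go back to Anderson [8], and have been studied with repeated measurements [9]. The closest algorithm we know is due to Steinhardt and Liang [10], who fit logistic regression without labels. They need three views and a seed model whose conditional risk matrices have full rank. For two classes with deterministic labels, co-training [11] learns halfspaces from conditionally independent pairs and one label [12].

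The sampling scheme is also the latent class model of contrastive learning [13]. That literature shows that good minimizers of a contrastive loss are useful representations [13–16], and mostly takes their computation as given. Shen [17] gives an efficient algorithm for a different problem, learning a linear representation from labeled triplets.

Particular families can be learned from single observations. Gaussian location mixtures admit polynomial-time algorithms [18–20], which are faster than ours on that family. Binary product mixtures can be learned in time $(d/\epsilon)^{O(M^2)}$ [21]. Results for graphical models use rank and structural conditions [22], or two components with shared interactions [23]. To our knowledge, no earlier algorithm handles many overlapping components over an arbitrary base measure in quasi-polynomial time.

Several of our tools are borrowed. Repeated compression to rank $M$ through second moments appears in [18, 19], and stacked spectral layers appear in slow feature analysis [24]. Our update is gradient boosting [25], with tests that depend on the current predictor as in multicalibration [26]. With labels, such tests are known to suffice for generalized linear models [27]. The layer kernel is from [28]. Newman's rational approximation [29] has long been used for intersections of halfspaces [30, 31], where the degree grows with the number of halfspaces. The new steps here are Lemma 1 and Theorem 2, which handle overlapping components and estimates of arbitrary sign.

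## 3 Notation

Densities are taken with respect to a $\sigma$-finite measure on a measurable space $\mathcal X$. Expectations of functions on $\mathcal X$ are under $p$ unless stated otherwise. We write $\|\cdot\|$ for a Hilbert norm, which for operators is the Hilbert–Schmidt norm, and $\|\cdot\|_1$ for the $\ell^1$ or $L^1$ norm. The adjoint of $A$ is $A^\top$, and $(a\otimes b)h=\langle b,h\rangle a$. The logistic function is $\sigma(t)=1/(1+e^{-t})$.

Running times count real arithmetic operations and kernel evaluations. An eigendecomposition is charged polynomial cost.

## 4 Problem Statement

A pair $(X,X')$ is generated by drawing a label $Z\sim w$ and then two independent observations from $p_Z$. Its density is

$$q(x,x')=\sum_{m=1}^M w_m\,p_m(x)\,p_m(x').$$

Zero weights are allowed, so $M$ need only be an upper bound on the number of components. Our target is the map $F^*:\mathcal X\to\mathbb R^M$ with $F^*_m=\sqrt{w_m}\,p_m/p$. It satisfies

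$$\pi_m=\sqrt{w_m}\,F_m^*,\qquad \langle F^*(x),F^*(x')\rangle=\frac{q(x,x')}{p(x)p(x')},\qquad \mathbb E\|F^*\|^2=\sum_m\int\pi_mp_m\le M. \tag{2}$$

In general pairs determine $F^*$ only up to an orthogonal transformation. For example, if $\mathcal X$ is finite and all weights and components are positive, every small rotation of $F^*$ defines a mixture with the same $q$. We therefore first estimate $F^*$ up to such a transformation.

Let $T$ be a measurable map from $\mathcal X$ into the unit ball of a separable Hilbert space. The algorithm sees $T$ only through the kernel $k(x,x')=\langle T(x),T(x')\rangle$.

**Definition 1.** The mixture is *$(\Lambda,B,\xi)$-tilted* if for all $m\ne j$ there are a function $f=c+\langle\theta,T\rangle$ and nonnegative functions $\tilde p_m,\tilde p_j$ such that

$$\sup|f|\le\Lambda,\qquad |c|+\|\theta\|\le B,\qquad \tilde p_m=e^f\tilde p_j,\qquad \|p_m-\tilde p_m\|_1+\|p_j-\tilde p_j\|_1\le\xi .$$

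Throughout, $\Lambda$ is an integer and $\max\{M,8\}\le\Lambda\le B$. We will need $\xi\le\exp(-C\log^4\Lambda)$ for an absolute constant $C$. The last two conditions can be met whenever $f$ is uniformly within $\xi/2$ of $\log(p_m/p_j)$.

**Example 1 (exponential families).** Let $p_m\propto e^{\langle\theta_m,T\rangle}\nu$, where $\nu$ is any unknown density and $\|\theta_m\|\le\Lambda/4$. Normalization forces $|c|\le\|\theta_m-\theta_j\|$, so the mixture is $(\Lambda,\Lambda,0)$-tilted. This includes Ising models on $d$ spins with arbitrary graphs, with $\Lambda$ polynomial in $M$, $d$ and the largest coupling or field.

**Example 2 (nonparametric graphical models).** Let $\mathcal X=[0,1]^d$ with $d\le\Lambda$, and fix $s$ and $\alpha\in(0,1]$. Suppose each log-ratio is a sum of $\alpha$-Hölder functions of $s$ coordinates, whose Hölder norms sum to at most $\Lambda$. Let $T$ be the normalized vector of indicators of the cells of a grid on each set of $s$ coordinates. A mesh of order $(\xi/\Lambda)^{1/\alpha}$ suffices, so $\log B=O(\log^4\Lambda)$.

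## 5 A Layered Weighted Kernel Estimator

Set

$$\ell=\lceil30\log_2\Lambda\rceil,\qquad R=\Lambda^3,\qquad \xi_\Lambda=2^{-20\ell^4},\qquad \tau=\xi_\Lambda B^{-18\ell^3}.$$

Then $\ell\ge90$ and $1/\tau=B^{O(\log^3\Lambda)}$.

Given a current estimate $F:\mathcal X\to\mathbb R^M$ with $\|F\|\le R$ everywhere, define

$$z=\tfrac1{\sqrt3}\,(1,\,T,\,F/R),\qquad \Phi=\big(2^{-(i+1)/2}z^{\otimes i}\big)_{i\ge0},\qquad \omega=1-\|F\|^2/R^2 .$$

Thus $\|\Phi\|\le1$, and $\Phi$ is a feature map of the kernel $k_F(x,x')=1/(2-\langle z(x),z(x')\rangle)$. The factor $\omega$ will keep the updates inside the ball of radius $R$. For an orthogonal matrix $U$, let

$$\mathcal E(F,U)=\mathbb E\|UF^*-F\|^2,\qquad G(F,U)=\mathbb E\big[\omega\,(UF^*-F)\otimes\Phi\big].$$

Adding $\omega G\Phi$ to $F$ would reduce $\mathcal E$ by at least $\|G\|^2$.

To estimate $G$, put $\Psi=(F,\omega\Phi)$ and $A=\mathbb E[F^*\otimes\Psi]$. Split $A=(A_1,A_2)$ according to the two blocks of $\Psi$. Then $G=UA_2-Q$, where $Q=\mathbb E[\omega F\otimes\Phi]$ involves no labels. Row $m$ of $A$ is $\sqrt{w_m}\int\Psi p_m$, so

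$$\Gamma:=\mathbb E_q[\Psi(X)\otimes\Psi(X')]=A^\top A. \tag{3}$$

Pairs therefore determine $A$ up to an orthogonal factor, which is all the update needs.

**Algorithm 1.** Start from $F=0$ and repeat the following for at most $J=\lceil16M/\tau^2\rceil+1$ rounds.

1. Draw $n$ fresh pairs. Let $\hat\Gamma$ be the symmetrized sample version of $\Gamma$, and $\hat Q$ the sample version of $Q$.
2. Let $\hat A$ minimize $\|\hat\Gamma-\hat A^\top\hat A\|$ over operators into $\mathbb R^M$. Multiply it on the left by an orthogonal matrix so that $\hat A_1$ is symmetric positive semidefinite.
3. Put $\hat G=\hat A_2-\hat Q$. If $\|\hat G\|\le\tau/2$, return $F$. If $\|\hat G\|>R/2$, report failure.
4. Replace $F$ by $F+\omega\hat G\Phi$.

Step 2 is a low-rank least squares fit to a kernel estimate of the pair distribution. A step of this kind is used once in [1], to initialize a local search. Here it is repeated with a changing kernel, and no local search follows.

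## 6 Theoretical Results

We first show that the algorithm reaches an approximate fixed point, and then that such points are accurate. Complete proofs are in the appendices. The first result needs no assumption on the components.

**Theorem 1.** For every mixture and every $\delta\in(0,1)$, Algorithm 1 with $n=B^{O(\log^3\Lambda)}\log(2/\delta)$ has the following property with probability at least $1-\delta$. It returns $F$ with $\|F\|\le R$, and for some orthogonal $U$,

$$\mathcal E(F,U)\le M+1,\qquad \|G(F,U)\|\le\tau. \tag{4}$$

*Proof sketch.* By (3), $\hat A$ is close to $UA$ for some $U$. The normalization in Step 2 makes this $U$ a nearly optimal alignment of $F^*$ with $F$. Each update then reduces $\min_U\mathcal E(F,U)$ by $\tau^2/16$. ∎

The next result is the core of the paper.

**Theorem 2.** Suppose the mixture is $(\Lambda,B,\xi_\Lambda)$-tilted. If $F$ is any measurable map with $\|F\|\le R$ that satisfies (4), then $\mathbb E\|F-UF^*\|\le1/\Lambda$.

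*Proof sketch.* In the correct coordinates, $F$ defines estimates $\phi_m$ of $\pi_m$, which may be negative. Condition (4) says that each $\pi_m-\phi_m$ is nearly orthogonal to low-degree polynomials in $F$ and $T$. Hence so is

$$\pi_j\phi_m-\pi_m\phi_j=(\pi_j-\phi_j)\phi_m-(\pi_m-\phi_m)\phi_j .$$

We construct a polynomial of degree $O(\log^3\Lambda)$ in $\phi_m$, $\phi_j$ and the log-odds that has the same sign as this expression, up to a negligible error. It follows that $\phi$ is proportional to $\pi$ on the coordinates where $\phi$ is not small. Linear tests then determine the constant of proportionality and the remaining coordinates. ∎

Combining the two gives the main result.

**Theorem 3.** Suppose the mixture is $(\Lambda,B,\xi_\Lambda)$-tilted. Algorithm 1 uses $B^{O(\log^3\Lambda)}\log(2/\delta)$ pairs and time polynomial in that number. With probability at least $1-\delta$, there is an orthogonal $U$ such that

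$$\mathbb E\|F-UF^*\|\le1/\Lambda .$$

On this event, with $W=\operatorname{diag}(\sqrt w)\,U^\top$ and $\hat q(x,x')=\langle F(x),F(x')\rangle\,p(x)p(x')$,

$$\mathbb E\|WF-\pi\|_1\le1/\Lambda,\qquad \|\hat q-q\|_1\le3\sqrt M/\Lambda .$$

*Proof.* The first bound follows from Theorems 1 and 2, and the running time is checked in Section 7. Cauchy–Schwarz gives $\|WF-\pi\|_1\le\|F-UF^*\|$. By (2), $\|\hat q-q\|_1\le(\mathbb E\|F\|+\mathbb E\|F^*\|)\,\mathbb E\|F-UF^*\|\le3\sqrt M/\Lambda$. ∎

Higher accuracy is obtained by increasing $\Lambda$. The cost is $\exp(O(\log^4\Lambda))$ in Example 1 and $\exp(O(\log^7\Lambda))$ in Example 2. The algorithm estimates the ratio $q/(p\times p)$. It does not estimate $p$, which is unrestricted.

### Recovering the components

Theorem 3 does not require identifiability. The next result treats quantitative forms of three standard sufficient conditions: joint irreducibility with pairs, linear independence with triples, and distinct components with larger groups.

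**Theorem 4.** There is an absolute constant $C$ for which the following holds. Let the mixture be $(\Lambda,B,\xi)$-tilted with $\xi\le\exp(-C\log^4\Lambda)$. Let $M$ be known, let $1/\Lambda\le\epsilon\le1/8$, and let all $w_m\ge\epsilon$. Assume one of the following, where $N$ is the group size.

- **(a)** $N=2$, and $\Pr\{\pi_m(X)\ge1-\epsilon^8\}\ge1/\Lambda$ for every $m$.
- **(b)** $N=3$, and the smallest eigenvalue of $\mathbb E[\pi\pi^\top]$ is at least $1/\Lambda$.
- **(c)** $N=2\lceil9\Delta^{-2}\log(1/\epsilon)\rceil$, where $\Delta\ge1/\Lambda$ and $\int\sqrt{p_mp_j}\le1-\Delta^2$ for all $m\ne j$.

Then, using $B^{O(\log^3\Lambda)}$ groups and time, one can compute a simplex-valued $\hat\pi$ that with probability at least $0.9$ satisfies $\mathbb E\|\hat\pi-\pi\|_1\le\epsilon$, up to a permutation. In case (c), $\pi$ denotes the posterior given half of a group.

In cases (a) and (b), the conclusion says that $\sum_m\|\hat\pi_mp-w_mp_m\|_1\le\epsilon$. In all cases, drawing a label from $\hat\pi$ gives an example whose law is within $\epsilon/2$ in total variation of a correctly labeled one. Any supervised algorithm that uses $n_0$ examples can be run on these, and its failure probability grows by at most $n_0\epsilon/2$. For instance, the algorithm of [34] can be applied to each component of a mixture of bounded-width Ising models.

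### Estimation without identifiability

Prediction does not require the axes.

**Corollary 1.** Let $Y\in\{0,1\}$ be independent of $X$ given $Z$, and let $\eta(x)=\Pr\{Y=1\mid X=x\}$. On the event of Theorem 3, one can compute from $F$ and $\Lambda^8$ samples of $(X,Y)$ an estimate $\hat\eta$ with expected squared $L^2(p)$ error at most $4/\Lambda$.

The outcome $Y$ may be one that we create ourselves. This leads to density estimation.

**Theorem 5.** Let $p$ be any mixture of at most $M$ Bayesian networks on $\{1,\dots,K\}^d$ in which each variable has at most $s\ge1$ parents, all earlier in the coordinate order. The graphs are unknown and may differ, and the weights and conditional probability tables are arbitrary. Using $\exp(O(s\log^4(MdK/\epsilon)))$ pairs and time, one can compute a distribution $\hat p$ with $\|\hat p-p\|_1\le\epsilon$, with probability at least $0.9$. It can be evaluated and sampled within the same time bound.

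### A fixed kernel is not enough

The estimators of [1, 7] are weighted sums of one fixed kernel centered at the data. The following variant of the usual dimension argument [36] shows that such sums cannot match Theorem 3.

**Proposition 1.** Let $\kappa$ be any kernel on $\{0,1\}^d$, and let $n\le2^{d/2}/(400(d+2))$. There is a mixture with components $m=0,\dots,d$ that is $(12d^2,12d^2,0)$-tilted for $T(x)=x/\sqrt d$ and has the following property. With probability at least $0.8$ over $n$ pairs, every $h$ in the span of the kernels centered at the observations with $\mathbb Eh^2\le2^{d/2}$ satisfies

$$\mathbb E\Big|h-\sum_m(-1)^m\pi_m\Big|>\tfrac14 .$$

On this mixture, Theorem 3 gives a linear function of $F$ that is bounded by a polynomial in $d$ and has error $o(1)$, from $\exp(O(\log^4d))$ pairs.

## 7 Computation

Let $x_1,\dots,x_{2n}$ be the observations of one round. The operator $\hat\Gamma$ is supported on the span of the $\Psi(x_i)$, whose Gram matrix has entries

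$$\langle F(x_i),F(x_{i'})\rangle+\omega(x_i)\,\omega(x_{i'})\,k_F(x_i,x_{i'}).$$

Step 2 keeps at most $M$ of the largest positive eigenvalues of $\hat\Gamma$ and takes one $M\times M$ polar decomposition. The rows of $\hat G$ are combinations of the $\Phi(x_i)$. Hence the update is a weighted kernel expansion,

$$F(x)\;\leftarrow\;F(x)+\omega(x)\sum_{i=1}^{2n}\alpha_i\,k_F(x_i,x),\qquad \alpha_i\in\mathbb R^M .$$

Each layer stores its centers, their current values of $F$, and its weights. Evaluating the output at a new point takes one pass through the layers and $O(Jn)$ kernel evaluations. The total time is polynomial in $J$, $n$ and $M$.

## 8 Conclusion

When the labeled problem is a kernel logistic regression, unlabeled pairs determine its solution up to a linear map in quasi-polynomial time. This holds for any marginal distribution and any amount of overlap. The remaining ambiguity can be removed under quantitative identifiability conditions, and it is harmless for prediction.

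Two questions remain. We do not know whether polynomial time is possible. We also need the approximation error $\xi$ to be quasi-polynomially small, and do not know whether an inverse polynomial error can be tolerated.

## Appendix A: Proof of Theorem 1

Put $\varepsilon_0=\tau^2/(100M)$ and $n=\lceil216MR^4\varepsilon_0^{-4}\log(2J/\delta)\rceil$.

**Sampling error.** Consider $n$ independent copies of a Hilbert-valued variable of norm at most $b$. By the bounded differences inequality, their average is within $b(1+\sqrt{2\log(1/\delta')})/\sqrt n$ of its mean with probability at least $1-\delta'$. Apply this conditionally on the earlier rounds, with $b=2R^2$ and $\delta'=\delta/(2J)$. With probability at least $1-\delta$, every round has

$$\|\hat\Gamma-\Gamma\|\le\varepsilon_0^2/(3\sqrt M),\qquad \|\hat Q-Q\|\le\varepsilon_0 .$$

We work on this event.

**Recovering $A$.** By (3) and the minimality of $\hat A$, we have $\|\hat A^\top\hat A-A^\top A\|\le2\|\hat\Gamma-\Gamma\|$. This difference has rank at most $2M$, so its trace norm $\|\cdot\|_{\rm tr}$ is at most $\varepsilon_0^2$.

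Write $|A|=(A^\top A)^{1/2}$. Polar decomposition gives $\|\hat AA^\top\|_{\rm tr}=\||\hat A||A|\|_{\rm tr}\ge\operatorname{tr}(|\hat A||A|)$. The Powers–Størmer inequality [32] states that $\|P_1^{1/2}-P_2^{1/2}\|^2\le\|P_1-P_2\|_{\rm tr}$ for positive operators. Therefore

$$\min_U\|\hat A-UA\|^2=\|\hat A\|^2+\|A\|^2-2\|\hat AA^\top\|_{\rm tr}\le\big\||\hat A|-|A|\big\|^2\le\varepsilon_0^2 .$$

Fix a minimizing $U$ and write $G=G(F,U)$. Then $\|\hat G-G\|\le2\varepsilon_0$.

**Alignment.** Let $\mathcal E(F)=\min_V\mathcal E(F,V)$, the minimum being over orthogonal $V$. Since $\hat A_1$ is positive semidefinite, every such $V$ satisfies

$$\operatorname{tr}(VA_1)\le\operatorname{tr}(VU^\top\hat A_1)+\sqrt M\varepsilon_0\le\operatorname{tr}\hat A_1+\sqrt M\varepsilon_0\le\operatorname{tr}(UA_1)+2\sqrt M\varepsilon_0 .$$

Also $\mathcal E(F,V)=\mathbb E\|F^*\|^2+\mathbb E\|F\|^2-2\operatorname{tr}(VA_1)$. Hence

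$$\mathcal E(F,U)\le\mathcal E(F)+4\sqrt M\varepsilon_0 . \tag{5}$$

**Progress.** We show by induction that $\|F\|\le R$ and $\mathcal E(F)\le M$. Both hold for $F=0$, by (2). Given them, (5) yields $\mathcal E(F,U)\le M+1$. Thus $\|\hat G\|\le\sqrt{M+1}+2\varepsilon_0\le R/2$, and no failure is reported. If the algorithm returns, then $\|G\|\le\tau/2+2\varepsilon_0\le\tau$, which proves (4).

Otherwise $\|G\|\ge\tau/3$. The update $F^+=F+\omega\hat G\Phi$ satisfies

$$\|F^+\|\le\|F\|+\tfrac R2\big(1-\|F\|^2/R^2\big)\le R .$$

Since $\|\omega\Phi\|\le1$,

$$\mathcal E(F^+,U)\le\mathcal E(F,U)-2\langle G,\hat G\rangle+\|\hat G\|^2=\mathcal E(F,U)-\|G\|^2+\|\hat G-G\|^2 .$$

Together with (5), this gives

$$\mathcal E(F^+)\le\mathcal E(F)+4\sqrt M\varepsilon_0-\tau^2/9+4\varepsilon_0^2\le\mathcal E(F)-\tau^2/16 .$$

This completes the induction. There are at most $16M/\tau^2$ updates, so the algorithm returns within $J$ rounds. ∎

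## Appendix B: Proof of Theorem 2

### B.1 A polynomial inequality

Define $D(u,v,t)=\sigma(-t)u-\sigma(t)v$. It vanishes exactly when $u=e^tv$, and $|D|\le1$ when $|u|,|v|\le1$.

**Lemma 1.** For every integer $\ell\ge13$ there is a polynomial $g$ in the variables $u$, $v$ and $t/2^\ell$ with the following properties. Its degree is at most $18\ell^3$, and the absolute values of its coefficients sum to at most $2^{18\ell^4}$. For $|u|,|v|\le1$ and $|t|\le2^\ell$,

$$Dg\ \ge\ \mathbf 1\{\min(|u|,|v|,|D|)\ge2^{-\ell}\}-2^{-\ell}.$$

Only the sign of $D$ must be matched, so we may approximate $e^t$ by a rational function and clear its denominator. For large $|t|$, this greatly magnifies the remaining errors. Those errors occur only where $u$ or $v$ is tiny, and a power of $uv$ suppresses them. For moderate $|t|$, where the components overlap, we instead make the approximation accurate to very high order.

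*Proof.* Let $L=9\ell^2$ and $r=8\ell^3$. Define

$$\mathcal N(s)=\prod_{i=0}^{\ell-1}\Big(1+\frac{s}{2^iL}\Big)^{L},\qquad \beta(s)=\sum_{i=0}^{r-1}\frac{s^i}{i!}+\frac{s^r}{r!}\,\mathcal N(s).$$

The product $\mathcal N$ is of Newman's type [29]. We record three properties of $\beta$.

*(i) Size.* The coefficients of $\beta$ are nonnegative. Since $1+2^\ell/L\le2^\ell$,

$$H:=\beta(2^\ell)\le e\,2^{\ell r}\,2^{L\ell^2}=e\,2^{17\ell^4}.$$

*(ii) Moderate arguments.* If $|s|\le L$, then $|\mathcal N(s)|\le e^{2L}$. We have $eL/r\le1/4$ and $r\ge3L+2$. Taylor's theorem gives

$$|\beta(s)-e^s|\le\frac{L^r}{r!}\big(e^L+e^{2L}\big)\le2^{1+3L-2r}\le2^{-r-1}.$$

*(iii) Large arguments.* Let $L\le s\le2^\ell$. Then $\mathcal N(s)\ge2^L$. For some $i\in\{0,\dots,\ell-1\}$ we have $s/(2^iL)\in[1,2]$, and so $|\mathcal N(-s)|\le3^{-L}\mathcal N(s)$. The Taylor remainder of $e^{-s}$ is at most $s^r/r!$ in absolute value. Hence

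$$|\beta(-s)|\le e^{-s}+\frac{s^r}{r!}\big(1+|\mathcal N(-s)|\big)\le2^{1-L}\Big(1+\frac{s^r}{r!}\mathcal N(s)\Big)\le2^{1-L}\beta(s).$$

Now put $s=t/2$ and $P=\beta(-s)u-\beta(s)v$. We claim that

$$(uv)^{2\ell^2}\big(DP-D^2/2\big)\ge-2^{-r}. \tag{6}$$

Suppose first that $|s|\le L$. Since $e^{-s}u-e^sv=2\cosh(s)D$, property (ii) gives $DP\ge2D^2-2^{-r}$. This implies (6).

The substitution $(u,v,t)\mapsto(v,u,-t)$ changes the signs of both $D$ and $P$, so it remains to treat $s>L$. Let $a=2^{1-L}$. Property (iii) gives $|P/\beta(s)+v|\le a$, and also $|D+v|=\sigma(-t)|u+v|\le a$. There are two cases.

- If $|v|\ge3a$, then $D$ and $P$ have the same sign. Since $\beta(s)\ge1$, we have $|P|\ge|v|-a\ge(|v|+a)/2\ge|D|/2$. The left side of (6) is then nonnegative.
- If $|v|<3a$, then $|v|\le2^{3-L}$. By (i), the left side of (6) has absolute value at most $2^{2\ell^2(3-L)}\cdot3H\le2^{-\ell^4+6\ell^2+4}\le2^{-r}$.

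This proves (6). Define

$$g=2^{4\ell^3+2\ell+1}(uv)^{2\ell^2}P .$$

By (6), $Dg\ge2^{4\ell^3+2\ell}(uv)^{2\ell^2}D^2-2^{-\ell}$, which gives the stated inequality. The degree of $g$ is at most $4\ell^2+1+r+L\ell\le18\ell^3$. Its coefficient sum is at most $2^{4\ell^3+2\ell+2}H\le2^{18\ell^4}$. ∎

### B.2 Consequences of the fixed point condition

Replacing $F$ by $U^\top F$ leaves $\omega$ and $k_F$ unchanged, so we may assume $U=I$. Put $\phi_m=\sqrt{w_m}F_m$. Then $\|\phi\|_1\le R$ and $\pi_m-\phi_m=\sqrt{w_m}(F_m^*-F_m)$.

Call $c+\langle\theta,T\rangle+\langle a,F\rangle/R$ a *unit form* if $\|(c,\theta,a)\|\le1$. A product of $i$ unit forms is the inner product of $\Phi$ with a vector of norm at most $3^{i/2}2^{(i+1)/2}\le2\cdot4^i$. Let $h$ be a polynomial in unit forms, with degree at most $i$ and absolute coefficient sum at most $b$. Then (4) gives

$$\big|\mathbb E[\omega(\pi_m-\phi_m)h]\big|\le\big|\mathbb E[\omega(F^*_m-F_m)h]\big|\le2\cdot4^ib\,\tau . \tag{7}$$

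Let $\gamma=R2^{-\ell}$, and define the set of coordinates

$$S(x)=\{m:|\phi_m(x)|\ge\gamma\}.$$

**Step 1: $\phi$ is proportional to $\pi$ on $S$.** We show that for $m\ne j$,

$$\mathbb E\big[\omega\,\mathbf 1\{m,j\in S\}\,|\pi_j\phi_m-\pi_m\phi_j|\big]\le4\gamma . \tag{8}$$

A component of weight below $4^{-\ell}$ never belongs to $S$, so assume $w_m,w_j\ge4^{-\ell}$. Take $f$ from Definition 1 and put

$$t=f+\log(w_m/w_j),\qquad u=\phi_m/R,\qquad v=\phi_j/R .$$

Then $|t|\le\Lambda+2\ell\le2^\ell$. The functions $u$, $v$ and $t/(2^\ell B)$ are unit forms.

Let $\bar\pi=\pi_m+\pi_j$ and $\varrho=\sigma(-t)\pi_m-\sigma(t)\pi_j$. Since $\sigma(-t)w_m\tilde p_m=\sigma(t)w_j\tilde p_j$, we have $\mathbb E|\varrho|\le\xi_\Lambda$. Moreover $\pi_m=\sigma(t)\bar\pi+\varrho$ and $\pi_j=\sigma(-t)\bar\pi-\varrho$. Using $\phi_ju=\phi_mv$, we obtain

$$\bar\pi D-\varrho(u+v)=\pi_ju-\pi_mv=(\pi_j-\phi_j)u-(\pi_m-\phi_m)v. \tag{9}$$

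Multiply (9) by $\omega g$, with $g$ from Lemma 1, and take expectations. Apply (7) to $ug$ and $vg$, with $i=18\ell^3+1$ and $b=2^{18\ell^4}B^{18\ell^3}$. Since $|g|\le2^{18\ell^4}$ and $\ell\ge90$,

$$\mathbb E[\omega\bar\pi Dg]\le2\cdot2^{19\ell^4}B^{18\ell^3}\tau+2\cdot2^{18\ell^4}\xi_\Lambda\le2^{-\ell}.$$

Because $0\le\omega\bar\pi\le1$, Lemma 1 now yields

$$\mathbb E\big[\omega\bar\pi\,\mathbf 1\{m,j\in S,\ |D|\ge2^{-\ell}\}\big]\le2\cdot2^{-\ell}.$$

Hence $\mathbb E[\omega\mathbf 1\{m,j\in S\}\bar\pi|D|]\le3\cdot2^{-\ell}$. The first equality in (9), multiplied by $R$, gives (8).

**Step 2: $\phi$ is close to $\pi$.** Write $\phi_S,\pi_S$ for the restrictions to $S$, and define

$$\lambda=\sum_{m\in S}\pi_m,\qquad \zeta=1-\sum_m\phi_m,\qquad \rho=\sum_{m,j\in S}|\pi_j\phi_m-\pi_m\phi_j|+|\zeta|+M\gamma .$$

For $m\in S$,

$$\lambda\phi_m-\pi_m=\sum_{j\in S}(\pi_j\phi_m-\pi_m\phi_j)-\pi_m\Big(1-\sum_{j\in S}\phi_j\Big).$$

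Since $|1-\sum_{j\in S}\phi_j|\le|\zeta|+M\gamma$, it follows that

$$\|\lambda\phi_S-\pi_S\|_1\le\rho,\qquad 1\le\|\phi_S\|_1+\rho .$$

These give three pointwise bounds:

$$\begin{aligned}
\|\phi-\pi\|_1&\le(1-\lambda)\|\phi_S\|_1+\rho+(1-\lambda)+M\gamma\le2(1-\lambda)\|\phi_S\|_1+3\rho,\\
\|\phi_S\|_1&\le\|\phi_S\|_1\big(\|\phi_S\|_1+\rho\big)\le M\|\phi_S\|^2+R\rho,\\
\langle\phi-\pi,\phi\rangle&\ge(1-\lambda)\|\phi_S\|^2-R\rho-\gamma .
\end{aligned}$$

Combining them and using $\gamma\le\rho$,

$$\|\phi-\pi\|_1\le2M\langle\phi-\pi,\phi\rangle+9MR\rho . \tag{10}$$

Apply (7) with $h=\phi_m$ and sum over $m$ to get $\mathbb E[\omega\langle\phi-\pi,\phi\rangle]\le8MR\tau$. Next, $\zeta=\sum_m(\pi_m-\phi_m)$, and $\zeta/(2R)$ is a unit form. So (7) gives $\mathbb E[\omega\zeta^2]\le16MR\tau\le\gamma^2$, and hence $\mathbb E[\omega|\zeta|]\le\gamma$. With (8), this shows $\mathbb E[\omega\rho]\le6M^2\gamma$. Substituting in (10),

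$$\mathbb E\big[\omega\|\phi-\pi\|_1\big]\le55M^3R^22^{-\ell}\le\Lambda^{-18}. \tag{11}$$

**Step 3: removing the factors $\sqrt{w_m}$ and $\omega$.** If $\sqrt{w_m}\ge\Lambda^{-9}$, then (11) gives $\mathbb E[\omega|F_m^*-F_m|]\le\Lambda^{-9}$.

Otherwise, use $F_m^*\ge0$ and $\mathbb EF_m^*=\sqrt{w_m}$. By (7) with $h=F_m$,

$$\mathbb E[\omega F_m^2]\le R\sqrt{w_m}+8R\tau\le2\Lambda^{-6}.$$

Therefore $\mathbb E[\omega|F_m^*-F_m|]\le\Lambda^{-9}+\sqrt2\,\Lambda^{-3}\le2\Lambda^{-3}$. Summing over all $m$ gives $\mathbb E[\omega\|F^*-F\|]\le2\Lambda^{-2}$.

Finally, $1-\omega\le\|F\|/R$, and (2) and (4) give $\mathbb E\|F\|^2\le4(M+1)$. By Cauchy–Schwarz,

$$\mathbb E\big[(1-\omega)\|F^*-F\|\big]\le2(M+1)/R\le4\Lambda^{-2}.$$

Thus $\mathbb E\|F^*-F\|\le6\Lambda^{-2}\le1/\Lambda$. ∎

## Appendix C: Proof of Theorem 4

Assume $M\ge2$, and note that $M\le1/\epsilon$. Apply Theorem 3 with $\delta=0.01$, with $\Lambda$ replaced by a fixed power $\Lambda'$ of $\Lambda$, and with $B$ replaced by $\max\{B,\Lambda'\}$. This is allowed when $C$ is large enough. Write $V=UF^*$, so that $\mathbb E\|F-V\|\le1/\Lambda'$, and let $u_m$ be the columns of $U$.

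It suffices to reach error $\epsilon/2$, because an $\ell^1$ projection onto the simplex at most doubles the error.

**(a)** We use the following result [33, Theorem 3]. Let $v_1,\dots,v_M$ be the columns of a matrix with smallest singular value $s_0>0$, and put $\kappa_0=1+80\max_m\|v_m\|^2/s_0^2$. Suppose each point of a finite set is within $\nu$ of the convex hull of the $v_m$, and each $v_m$ is within $\nu$ of some point of the set. If

$$\nu\kappa_0<s_0\min\Big\{\frac14,\frac1{2\sqrt{M-1}}\Big\},$$

then the successive projection algorithm returns, in polynomial time, points $\hat v_m$ with $\|\hat v_m-v_m\|\le\nu\kappa_0$, up to a permutation.

Take $v_m=u_m/\sqrt{w_m}$. These vectors are orthogonal, their norms lie in $[1,\epsilon^{-1/2}]$, and $V=\sum_m\pi_mv_m$. Let $\Lambda'=\Lambda^{13}$, and evaluate $F$ at $\Lambda^2$ fresh observations. Except with probability $\Lambda e^{-\Lambda}+\Lambda^{-3}$, two things hold:

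- every set $\{\pi_m\ge1-\epsilon^8\}$ contains one of the observations;
- $\|F-V\|\le\epsilon^8$ at all of them.

The cited result then applies with $\nu=3\epsilon^{7.5}$ and $\kappa_0\le81/\epsilon$. It gives $\|\hat v_m-v_m\|\le243\epsilon^{6.5}$.

We have $\pi_m=\langle v_m,V\rangle/\|v_m\|^2$, so set $\hat\pi_m=\langle\hat v_m,F\rangle/\|\hat v_m\|^2$. For nonzero $a,b$, the distance between $a/\|a\|^2$ and $b/\|b\|^2$ is $\|a-b\|/(\|a\|\|b\|)$. Since $\|\hat v_m\|\ge1/2$ and $\mathbb E\|V\|\le\sqrt M$,

$$\mathbb E\|\hat\pi-\pi\|_1\le M\big(486\,\epsilon^{6.5}\sqrt M+2/\Lambda'\big)\le\epsilon/2 .$$

**(b)** This is the usual reduction to an orthogonal decomposition [6], applied to the learned features. Since $\|V\|\le\sqrt\Lambda$, projecting $F$ onto the ball of that radius does not increase its error, and we do so. The matrix $\Sigma=\mathbb E[VV^\top]$ satisfies $\|\Sigma^{-1}\|_{\rm op}\le\Lambda$. The function $\psi=\Sigma^{-1}V$ has mean $u_m/\sqrt{w_m}$ under $p_m$.

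Fix a standard Gaussian vector $a$. For a triple $(X_1,X_2,X_3)$,

$$H:=\mathbb E\big[\psi(X_1)\psi(X_2)^\top\langle a,\psi(X_3)\rangle\big]=\sum_m\frac{\langle a,u_m\rangle}{\sqrt{w_m}}\,u_mu_m^\top .$$

The eigenvalues of $H$ are independent Gaussians of variance at least one. With probability at least $0.98$, they are separated by $\Lambda^{-4}$ and $\|a\|\le\Lambda^2$. The eigenprojections determine the posterior through $\pi_m=(\mathbb EV)^\top u_mu_m^\top V$.

Now replace $V$ by $F$, replace expectations by averages over $\Lambda'^2$ fresh triples, and symmetrize the resulting estimate of $H$. By Chebyshev's inequality, with probability at least $0.99$ the mean, the second moment and the third cross moment of $V$ are all estimated within $O(\Lambda^{3/2}/\Lambda')$. The bounds on $\Sigma^{-1}$ and $a$ make the error in $H$ at most $\Lambda^{O(1)}/\Lambda'$. By the eigenvalue separation and the Davis–Kahan theorem, the same holds for the eigenprojections, and hence for $\mathbb E\|\hat\pi-\pi\|_1$. These exponents do not depend on $\Lambda'$, so a large enough fixed power suffices.

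**(c)** Let $b=N/2$, so that $b\le\Lambda^4$. Treat each group as a pair of blocks, with component densities $p_m^{\times b}$ and with the block average of $T$ as statistic. Taking $b$-fold products in Definition 1 shows that this mixture is $(b\Lambda,bB,2b\xi)$-tilted. By the arithmetic–geometric mean inequality, its posterior satisfies

$$\int(1-\pi_m)\,p_m^{\times b}\le\frac12\sum_{j\ne m}\sqrt{\frac{w_j}{w_m}}\Big(\int\sqrt{p_mp_j}\Big)^b\le\frac{e^{-b\Delta^2}}{2\epsilon}\le\frac{\epsilon^8}2 .$$

Markov's inequality gives $\Pr\{\pi_m\ge1-\epsilon^8\}\ge w_m/2$. Part (a) applies with $\Lambda^5$ and $\Lambda^4B$ in place of $\Lambda$ and $B$. ∎

## Appendix D: Proofs of Corollary 1 and Theorem 5

**Proof of Corollary 1.** Let $\lambda_m=\Pr\{Y=1\mid Z=m\}$ and $a^*=U(\lambda_m\sqrt{w_m})_m$. Then $\|a^*\|\le1$ and $\eta=\langle a^*,UF^*\rangle$.

Write $[y]$ for the projection of $y$ onto $[0,1]$. We use the matching loss [37],

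$$\mathcal L(y,Y)=\int_0^y([t]-Y)\,dt .$$

It is convex and $1$-Lipschitz in $y$, and

$$\mathbb E[\mathcal L(y,Y)-\mathcal L(\eta,Y)\mid X]=\int_\eta^y([t]-\eta)\,dt\ge\tfrac12([y]-\eta)^2 .$$

The risk of $\langle a^*,F\rangle$ exceeds that of $\eta$ by at most $1/\Lambda$. For a convex $R$-Lipschitz loss, averaged stochastic gradient descent with $n_0$ samples has expected risk within $R/\sqrt{n_0}$ of that of any vector in the unit ball [38, Theorem 14.8]. With $n_0=\Lambda^8$ this is $1/\Lambda$. Its output $\hat a$ gives the estimate $\hat\eta=[\langle\hat a,F\rangle]$. ∎

**Proof of Theorem 5.** Assume $K\ge2$ and $\epsilon<1$. Let $\Lambda=\lceil MdK/\epsilon\rceil^{C}$ for a large integer constant $C$. We estimate each conditional $p(x_i\mid x_{<i})$ as a density ratio, in the spirit of [35].

Fix $i$ and discard the later coordinates. For each pair, toss a fair coin $Y$. If $Y=0$, replace coordinate $i$ of both observations by independent uniform symbols. The result is a pair from a mixture with $2M$ components, namely $p_m(x_{\le i})$ and $p_m(x_{<i})/K$.

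*This mixture is tilted.* Let $L=d\log K+\log(2/\xi_\Lambda)$. In each component, raise every conditional probability below $e^{-L}$ to $e^{-L}$. This changes the density by at most $e^{-L}$ at each point, and so by at most $\xi_\Lambda/2$ in $L^1$.

The modified log-densities lie in $[-dL,0]$. They are combinations, with coefficients at most $L$ in absolute value, of the indicators of assignments to at most $s+1$ coordinates. There are at most $J_0=(dK+1)^{s+1}$ such indicators. Let $T$ be their vector divided by $\sqrt{J_0}$. Then Definition 1 holds with $B=\max\{\Lambda,2LJ_0\}$, since $dL\le\Lambda$ for large $C$.

*Estimating the conditionals.* The coin is a function of the component, and

$$\eta(x)=\frac{Kp(x_i\mid x_{<i})}{1+Kp(x_i\mid x_{<i})}.$$

Apply Theorem 3 with $\delta=1/(100d)$, and then Corollary 1. Cap $\hat\eta$ at $K/(K+1)$ and invert the display. On this range the inverse map is $4K$-Lipschitz. Project the resulting vector, indexed by $x_i$, onto the simplex in $\ell^1$, and call it $\hat p(\cdot\mid x_{<i})$.

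The density $p(x_{<i})/K$ is at most twice the marginal of the new mixture. Hence, in expectation over the examples used in Corollary 1,

$$\mathbb E_{x_{<i}\sim p}\big\|\hat p(\cdot\mid x_{<i})-p(\cdot\mid x_{<i})\big\|_1\le32K^2/\sqrt\Lambda .$$

Let $\hat p$ be the product of these conditionals. Replacing true conditionals by estimated ones, from the last to the first, bounds $\|\hat p-p\|_1$ by the sum of the $d$ errors. Markov's inequality gives the claim for large $C$. The cost is $B^{O(\log^3\Lambda)}=\exp(O(s\log^4(MdK/\epsilon)))$. ∎

## Appendix E: Proof of Proposition 1

For $I\subseteq\{1,\dots,d\}$, let $s_I(x)=\sum_{i\in I}x_i$ and $\chi_I=(-1)^{s_I}$. Take $p$ uniform, and define the mixture by

$$\pi_m(x)\propto\exp\big(-3(s_I(x)-m)^2\big),\qquad m=0,\dots,d .$$

Then $\log(p_m/p_j)$ equals $6(m-j)s_I$ plus a constant. Thus $|c|\le\|\theta\|\le6d^2$ in Definition 1. Also $\pi_{s_I(x)}(x)>0.9$, so $\sum_m(-1)^m\pi_m$ is uniformly within $0.2$ of $\chi_I$.

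Draw $I$ uniformly. Generate the pairs from a stream of independent uniform points, each with a label drawn from $\pi$. To form a pair, take the next point and wait for another with the same label. The expected number of points used per pair is $d+2$. So with probability at least $0.9$, all observations are among the first $n_1=10n(d+2)$ points of the stream.

Let $\Pi$ be the orthogonal projection in $L^2(p)$ onto the span of the kernels centered at those $n_1$ points. It is independent of $I$. The $\chi_I$ form an orthonormal basis, so the average of $\|\Pi\chi_I\|^2$ over $I$ is at most $n_12^{-d}$.

Suppose some $h$ in this span has error at most $1/4$ and $\mathbb Eh^2\le2^{d/2}$. Then $\mathbb E[h\chi_I]\ge1/2$, and so $\|\Pi\chi_I\|^2\ge2^{-d/2}/4$. By Markov's inequality, this has probability at most $4n_12^{-d/2}\le0.1$.

Averaged over $I$, the probability that such an $h$ exists in the span of the observed kernels is therefore at most $0.2$. Some fixed $I$ satisfies the same bound. ∎
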